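\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\numberwithin{equation}{section}

\title[Hysteresis in the vanishing discount limit]
{Hysteresis in the vanishing discount limit of risk-sensitive control on the orthant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent We consider drift control of reflected Brownian motion in the orthant, with
Harrison--Reiman reflection, bounded drift and bounded near monotone cost. We ask whether the
normalized discounted risk-sensitive value tends to the mean of the ergodic values $\beta(s)$
over the smaller risk parameters $s$. It does if the cost at infinity dominates $(s\beta(s))'$.
Near monotonicity alone is not enough, even when all controls are stable. In the absence of
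control, the limit exists for all stable constant drifts and all near monotone costs if and
only if the reflection is conormal.
\end{abstract}

\maketitle

\section{Introduction and Description of the Problem}

This paper concerns the relation between the two risk-sensitive problems on the orthant treated
by Gauttam, Suresh Kumar and Pal \cite{GSP}: the discounted problem, with value
$\phi_\alpha(\theta,x)$, and the ergodic problem, with value $\beta(\theta)$. They pass from the
first to the second by cutting off the cost outside a ball, letting the discount rate $\alpha$
vanish, and then removing the cut-off. We ask what happens to the discounted value of the
original cost. At time $t$ the discounted criterion has the risk parameter
$\theta_t=\theta e^{-\alpha t}$. This moves slowly, so one expects
\begin{equation}\label{mean}
\lim_{\alpha\downarrow0}\alpha\phi_\alpha(\theta,x)=\bar\beta(\theta)
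:=\frac1\theta\int_0^\theta\beta(s)\,ds .
\end{equation}
We take a constant diffusion matrix, a Harrison--Reiman reflection matrix, a bounded drift and a
bounded cost. The cost is near monotone, that is, its lower limit $m$ at infinity exceeds
$\beta(\theta)$. In this setting we prove the following.
\begin{itemize}
\item Formula (\ref{mean}) holds if $m\ge(s\beta(s))'$ for almost all $s<\theta$. No recurrence
is assumed. In general we obtain two-sided bounds (Theorem \ref{bounds}).
\item Formula (\ref{mean}) can fail although every control is stable. In an example on the
half-line we compute the limit on an interval of values of $\theta$, and it is strictly larger
than $\bar\beta(\theta)$ (Theorem \ref{halfline}).
\item Suppose there is no control, and fix the diffusion and reflection matrices. Then
(\ref{mean}) holds for every stable constant drift and every near monotone cost if and only if
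the reflection is conormal. Otherwise there are such a drift and such a cost for which
$\alpha\phi_\alpha$ has no limit at all (Theorem \ref{main}).
\end{itemize}
The failures come from excursions of length $1/\alpha$ that leave under one risk parameter and
return under a smaller one. When the parameter is frozen, such a round trip does not contribute
more than the ergodic rate. When it moves, the two legs no longer balance. We call this effect
hysteresis.

For finite communicating Markov chains, (\ref{mean}) is due to Cavazos-Cadena and
Cruz-Su\'arez \cite{CC}. Vanishing discount results for finite controlled chains are in
\cite{CH,BPS}. For diffusions, the discounted problem is used to construct solutions of the
ergodic Hamilton--Jacobi--Bellman (HJB) equation in \cite{MR,BBS,GSP}, and the near monotone
ergodic problem in $\mathbb R^d$ is treated without blanket stability in \cite{AB}. We know of no
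earlier proof of (\ref{mean}), or counterexample to it, for near monotone diffusion problems on
an unbounded domain.

The rest of this section sets up the model. Section 2 contains the general bounds and Section 3
the example on the half-line. Section 4 ends with our main result, Theorem \ref{main}.

\vspace{.1in}

Let $D=(0,\infty)^d$, and let $U$ be the space of probability measures on a compact metric space
$S$. The state is the $\overline D$-valued solution of
\begin{equation}\label{state}
dX_t=b(X_t,v_t)\,dt+\sigma\,dW_t+R\,d\xi_t,\qquad X_0=x,\quad \xi_0=0,
\end{equation}
where $\xi^i$ is continuous, nondecreasing, and increases only when $X^i=0$. The running cost is
$r(x,v)\ge0$. The following two assumptions are in force throughout.

\noindent{\bf (A1)} The functions $b(x,v)$ and $r(x,v)$ are the integrals against $v$ of bounded
continuous functions on $\overline D\times S$ which are Lipschitz in $x$, uniformly over $S$.
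The matrix $\sigma$ is constant and invertible. We put $a=\sigma\sigma^\top$.

\noindent{\bf (A2)} $R=I-Q$, where $Q$ has nonnegative entries, zero diagonal and spectral
radius less than one.

Under (A2) we have $R^{-1}\ge I$ entrywise. The Skorokhod map $\Gamma$, which sends a free path
to the reflected path, is well defined and is Lipschitz for the uniform norm on $[0,t]$, with a
constant independent of $t$; see \cite{HR,DI}.

We use feedback controls in the weak formulation. On Wiener space, with coordinate process
$\omega$, set $X=\Gamma(x+\sigma\omega)$. A control is a progressively measurable $U$-valued
process $v$. The measure $P^v_x$ is given by the Girsanov density with integrand
$\sigma^{-1}b(X_t,v_t)$, so that (\ref{state}) holds under $P^v_x$. Controls can be conditioned
and concatenated at stopping times. We say that \emph{there is no control} if $b$ and $r$ do not
depend on $v$.

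\begin{remark}\rm
In \cite{GSP} the matrix $\sigma$ may vary, and the reflection is along a single continuous
field $\gamma$ that does not vanish on $\partial D$. Their assumption (A2)(ii) makes $M\gamma$
normal to each face, for a continuous positive definite matrix function $M$. When $d\ge2$ this
forces $\gamma(0)=0$. We therefore use the usual orthant model, with one direction on each face.
\end{remark}

\subsection{Discounted cost criterion} For $\alpha,\theta>0$ put
\[
u_\alpha(\theta,x)=\inf_vE^v_x\Big[e^{\int_0^\infty\theta_t\,r(X_t,v_t)\,dt}\Big],\qquad
\phi_\alpha(\theta,x)=\frac1\theta\ln u_\alpha(\theta,x).
\]

\subsection{Ergodic cost criterion} For $s>0$ put
\begin{equation}\label{ergodic}
\Lambda(s)=\inf_x\,\inf_v\,\limsup_{t\to\infty}\frac1t\ln
E^v_x\Big[e^{s\int_0^tr(X_u,v_u)\,du}\Big],\qquad \beta(s)=\frac{\Lambda(s)}s .
\end{equation}
The function $\Lambda$ is Lipschitz with constant $\|r\|_\infty$, and $\beta$ is nondecreasing by
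Jensen's inequality. Formula (\ref{mean}) says that
$\alpha\ln u_\alpha(\theta,x)\to\int_0^\theta\Lambda(s)\,ds/s$. Near monotonicity is the condition

\noindent{\bf (A3)} $\quad m:=\liminf_{|x|\to\infty}\min_{v\in U}r(x,v)>\beta(\theta)$.

\noindent If it holds for $\theta$, it holds for every smaller parameter.

\subsection{Notations} We write $\int_0^tr$ for $\int_0^tr(X_u,v_u)\,du$, and
$W^*_t=\sup_{u\le t}|W_u|$. Inequalities between vectors are componentwise, and
$\mathbf 1=(1,\dots,1)$. Constants $C,c>0$ may change from line to line and never depend on
$\alpha$. By a \emph{partition} we mean numbers $\theta=s_0>\dots>s_n>0$, together with the times
$t_j=\alpha^{-1}\ln(\theta/s_j)$ at which $\theta_t=s_j$.

\subsection{Properties of the state process} Part (ii) below is a Harnack inequality with a
power. Its proof combines the coupling of \cite{ATW} with the $\ell^1$ contraction property of
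the reflection, for which see \cite{KW}.

\begin{lemma}\label{harnack}
{\rm(i)} $\sup_{u\le t}|X_u-x|\le C(t+W_t^*)$ for every control.

{\rm(ii)} For $\gamma>1$ there is $C_\gamma$ such that, for all $t>0$, states $x,y$, controls
$v,v'$ and Borel functions $F\ge0$,
\[
\big(E^v_xF(X_t)\big)^\gamma\le e^{C_\gamma(t+|x-y|^2/t)}\,E^{v'}_y\big[F(X_t)^\gamma\big].
\]

{\rm(iii)} If there is no control, then for $\gamma>1$ and $t>0$,
\[
\ln u_\alpha(\theta,x)\le\ln u_\alpha(\theta,y)+C_{\gamma,\theta}\big(t+|x-y|^2/t\big)
+(\gamma-1)\theta\|r\|_\infty/\alpha .
\]
\end{lemma}

\begin{proof}
Part (i) follows from the Lipschitz property of $\Gamma$.

If two probabilities on $\mathcal F_t$ are related by a Girsanov density with integrand bounded
by $c$, H\"older's inequality gives $(EZ)^\gamma\le e^{C_\gamma c^2t}\tilde EZ^\gamma$ for $Z\ge0$.
We use this three times, with exponent $\gamma^{1/3}$. Two uses remove the drifts belonging to
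$v$ and $v'$. For the third, let $X$ be driftless and start from $x$. Let $Y$ start from $y$,
with the same noise and the drift $(X_u-Y_u)/(t-u)$ for $u<t$. It suffices to show that this
drift is bounded by $C|x-y|/t$, since then $Y_t=X_t$.

The processes $\Delta=X-Y$ and $l=\xi^X-\xi^Y$ are continuous and locally of finite variation,
and $d\Delta=-\Delta\,du/(t-u)+dl-Q\,dl$. The measure $d\Delta_i$ vanishes on $\{\Delta_i=0\}$.
Hence $d|\Delta_i|=\epsilon_i\,d\Delta_i$, where $\epsilon_i$ is the sign of $\Delta_i$ off this
set and may be chosen freely on it. Now $dl_i\le0$ where $\Delta_i>0$, and $dl_i\ge0$ where
$\Delta_i<0$. So we can choose $\epsilon_i=\pm1$ with $\epsilon_i\,dl_i=-|dl_i|$. Put
$k=(R^\top)^{-1}\mathbf 1>0$ and $\|z\|=\sum_ik_i|z_i|$. Then
\[
d\|\Delta\|\le-\frac{\|\Delta\|}{t-u}\,du-\sum_j\Big(k_j-\sum_ik_iQ_{ij}\Big)|dl_j|
\le-\frac{\|\Delta\|}{t-u}\,du .
\]
Thus $\|\Delta_u\|\le(1-u/t)\|x-y\|$, which proves (ii).

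For (iii), apply (ii) to $F=u_\alpha(\theta_t,\cdot)$. Here
$1\le F\le e^{\theta\|r\|_\infty/\alpha}$, and
$E_zF(X_t)\le u_\alpha(\theta,z)\le e^{\theta\|r\|_\infty t}E_zF(X_t)$ for all $z$.
\end{proof}

\section{Analysis of the Vanishing Discount Limit}

We first compare the ergodic problem with finite horizon problems. Set
\[
A_s(t)=\inf_{x,v}E^v_x\big[e^{s\int_0^tr}\big].
\]

\begin{lemma}\label{horizon}
Assume (A1)--(A3) and let $0<s\le\theta$.

{\rm(i)} $t^{-1}\ln A_s(t)\to\Lambda(s)$, and the inner infimum in (\ref{ergodic}) does not
depend on $x$.

{\rm(ii)} Let $\lambda>\Lambda(s)$ and let $K$ be compact. There is $C$ such that for every $N$
there are controls $v^y$, depending measurably on $y\in K$, with
\[
E^{v^y}_y\Big[\sup_{t\le N}e^{\int_0^t(sr-\lambda)}\Big]\le C .
\]
\end{lemma}

\begin{proof}
Conditioning shows that $A_s$ is supermultiplicative. So
$\underline\Lambda(s)=\lim t^{-1}\ln A_s(t)$ exists for all $s>0$. It is Lipschitz in $s$, and
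$\underline\Lambda\le\Lambda$. Fix $s\le\theta$ and $\lambda>\underline\Lambda(s)$. By (A3) we can
choose $\gamma>1$ and $\mu,\mu'$ with
\[
\underline\Lambda(\gamma s)<\mu<\mu'<\gamma\min(\lambda,sm).
\]
Write $A=A_{\gamma s}$. Since $e^{-\mu n}A(n)\to0$, there are infinitely many integers $N$ at
which this sequence attains its minimum over $\{0,\dots,N\}$. For such $N$, choose $x_N,v_N$ that
attain $A(N)$ up to a factor $2$. Conditioning at time $n$ gives
\begin{equation}\label{record}
E^{v_N}_{x_N}\big[e^{\gamma s\int_0^nr}\big]\le\frac{2A(N)}{A(N-n)}\le2e^{\mu n},
\qquad n\le N.
\end{equation}
For fixed $n$, Lemma \ref{harnack}(i) shows that the lower limit of
$\inf_vE^v_x[e^{\gamma s\int_0^nr}]$ as $|x|\to\infty$ is at least $e^{\gamma smn}$. This exceeds
$2e^{\mu n}$ if $n$ is large. Hence the points $x_N$ are bounded.

Define
\[
F_N(z)=\inf_v\sum_{0\le n<N}e^{-\lambda n}E^v_z\big[e^{s\int_0^nr}\big].
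\]
For fixed $v$ the sum is continuous in $z$. So the infimum may be taken over a countable family
of controls, and nearly optimal controls can be selected measurably. By H\"older's inequality,
\[
F_N(z)^\gamma\le C\inf_v\sum_{n<N}e^{-\mu'n}E^v_z\big[e^{\gamma s\int_0^nr}\big].
\]
Conditioning at time $1$ and using (\ref{record}), we get
$E^{v_N}_{x_N}[F_N(X_1)^\gamma]\le C$. By Lemma \ref{harnack}(ii), $E^v_yF_N(X_1)\le C$ for all
$y\in K$ and all $v$. Using any control up to time $1$ and a nearly optimal one afterwards, we
obtain $F_{N+1}\le C$ on $K$. As $F_N$ increases with $N$, this bound holds for all $N$. The
supremum in (ii) is at most $e^{s\|r\|_\infty}\sum_{n<N}e^{\int_0^n(sr-\lambda)}$. So (ii) holds
for every $\lambda>\underline\Lambda(s)$.

To pass to an infinite horizon we use the convexity argument of Bene\v s \cite{Benes}. Fix $y$.
Let $M^v_t$ be the density of $P^v_y$ on $\mathcal F_t$ multiplied by $e^{s\int_0^tr}$. Under
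Wiener measure $P$,
\[
dM^v=M^v\big(s\,r(X,v)\,dt+\sigma^{-1}b(X,v)\cdot d\omega\big),\qquad M^v_0=1.
\]
The triples $M^v\cdot(1,r(X,v),b(X,v))$ form a bounded subset of $L^2(e^{-ct}dt\otimes P)$ if $c$
is large. This set is convex, because a convex combination with weights $c_k$ is the triple of
the control $\sum c_kM^{v_k}v_k/\sum c_kM^{v_k}$. It is also closed. Indeed, a limit with first
component $M$ takes values in $M\cdot(1,r,b)(X,U)$ almost everywhere. Measurable selection gives
a control $v$ that represents it, and $M=M^v$ by uniqueness for the linear equation. So the set
is weakly compact.

The functionals $EM^v_n=1+sE\int_0^nM^vr$ are weakly continuous. The bound on $F_N(y)$ therefore
gives one control with $E^v_y[e^{s\int_0^nr}]\le Ce^{\lambda n}$ for all $n$. Letting
$\lambda\downarrow\underline\Lambda(s)$ proves (i).
\end{proof}

The least majorant of $\Lambda$ on $(0,\theta]$ with slope at most $m$ is
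\[
\hat\Lambda(s)=\max_{s\le s'\le\theta}\big\{\Lambda(s')-m(s'-s)\big\}.
\]
Under (A3) we have $\hat\Lambda(s)\le s\beta(\theta)$, since $\Lambda(s')\le s'\beta(\theta)$ and
$m>\beta(\theta)$.

\begin{theorem}\label{bounds}
Assume (A1)--(A3). Then, for every $x\in\overline D$,
\begin{align}
\liminf_{\alpha\downarrow0}\,\alpha\ln\inf_zu_\alpha(\theta,z)&\ge
\int_0^\theta\Lambda(s)\,\frac{ds}s,\label{lower}\\
\limsup_{\alpha\downarrow0}\,\alpha\ln u_\alpha(\theta,x)&\le
\int_0^\theta\hat\Lambda(s)\,\frac{ds}s .\label{upper}
\end{align}
In particular, all limit points of $\alpha\phi_\alpha(\theta,x)$ lie in
$[\bar\beta(\theta),\beta(\theta)]$, and (\ref{mean}) holds if
\begin{equation}\label{slope}
\Lambda'(s)\le m\quad\text{for almost all }s\in(0,\theta).
\end{equation}
\end{theorem}

\begin{proof}
Fix a partition. Conditioning at the times $t_j$ gives
$u_\alpha(\theta,z)\ge\prod_{j=1}^nA_{s_j}(t_j-t_{j-1})$. By Lemma \ref{horizon}(i), the left
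side of (\ref{lower}) is at least $\sum_j\Lambda(s_j)\ln(s_{j-1}/s_j)$. Refining the partition
and letting $s_n\downarrow0$ proves (\ref{lower}).

For (\ref{upper}) we use a policy that updates its risk parameter only inside a compact set. Let
$\epsilon>0$, and let $K\ni x$ be a compact set outside which $r\ge m-\epsilon$. Put
\[
\lambda_j=\hat\Lambda(s_j)+\epsilon,\qquad \tau_j=\inf\{t\ge t_j:X_t\in K\}\wedge t_n .
\]
On $[\tau_i,\tau_{i+1})$ use the control of Lemma \ref{horizon}(ii) for $(s_i,\lambda_i)$ and a
horizon $N\ge t_n$, started from $X_{\tau_i}$. After $t_n$ use any control. Successive
conditioning gives
\begin{equation}\label{product}
E^v_x\exp\Big(\sum_{i<n}\int_{\tau_i}^{\tau_{i+1}}(s_ir-\lambda_i)\Big)\le C^n .
\end{equation}
Let $t\in[\tau_i,\tau_{i+1})\cap[t_j,t_{j+1})$. Then $i\le j$, and $X_t\notin K$ if $i<j$. Since
$\lambda_i-\lambda_j\le m(s_i-s_j)$, in either case
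\[
\theta_t\,r(X_t,v_t)-\lambda_j\le s_j\,r(X_t,v_t)-\lambda_j
\le s_i\,r(X_t,v_t)-\lambda_i+\theta\epsilon .
\]
The discounted cost after $t_n$ is at most $s_n\|r\|_\infty/\alpha$. So by (\ref{product}) the
left side of (\ref{upper}) is at most
\[
\sum_{j<n}(\lambda_j+\theta\epsilon)\ln\frac{s_j}{s_{j+1}}+s_n\|r\|_\infty .
\]
Let $\epsilon\downarrow0$, refine the partition and let $s_n\downarrow0$. Finally,
$\hat\Lambda=\Lambda$ under (\ref{slope}).
\end{proof}

\begin{remark}\rm
Assumption (A3) says that $s(m-\beta(s))$ is positive on $(0,\theta]$, while (\ref{slope}) says
that it is nondecreasing. Condition (\ref{slope}) is automatic if $r\le m$, which includes the
second class of costs in \cite[Remark 3.1(ii)]{GSP}. A condition of the same kind, near
monotonicity relative to a difference quotient of $\Lambda$, is hypothesis (H3) of \cite{AB}.
There it is used to prove geometric ergodicity of the ground state diffusion.
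\end{remark}

We shall need a second sufficient condition.

\begin{lemma}\label{flat}
Assume (A1)--(A3). If there is no control and $r$ is constant outside a compact set, then
(\ref{mean}) holds.
\end{lemma}

\begin{proof}
Let $K\ni x$ be such a set. Fix a partition and $\epsilon>0$. Put
$g_j=s_jr-\Lambda(s_j)-\epsilon$, and $j(t)=j$ on $[t_j,t_{j+1})$. By (\ref{lower}) and the last
step of the preceding proof, it suffices to show that $E_x\exp\int_0^{t_n}g_{j(t)}(X_t)\,dt$
grows at most polynomially in $1/\alpha$.

For $0<j<n$, cut $[0,t_n]$ at the last visit to $K$ in $[0,t_j]$ and at the first visit in
$[t_j,t_n]$, if there is one. This gives fewer than $2n$ pieces, each beginning with a visit to
$K$. A piece either lies in one interval $[t_j,t_{j+1}]$, or its interior is spent outside $K$,
where each $g_j$ is constant. So on each piece $g_{j(t)}(X_t)\le g_i(X_t)$ almost everywhere, for
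a single index $i$.

Let $\tau(k)=\inf\{t\ge k:X_t\in K\}\wedge t_n$. Move each cut point $t$ to
$\tau(\lfloor t\rfloor)\in[t-1,t]$. This keeps the order of the points and changes the sum of the
integrals by a bounded amount. Hence
\[
\exp\int_0^{t_n}g_{j(t)}(X_t)\,dt\le
C\sum\ \prod_{l}\exp\int_{\tau(k_l)}^{\tau(k_{l+1})}g_{i_l}(X_t)\,dt .
\]
The sum runs over all nondecreasing sequences of at most $2n$ integers $k_l\in[0,t_n+1]$ and all
choices of the indices $i_l$. It has $O(\alpha^{-2n})$ terms. By the strong Markov property and
Lemma \ref{horizon}(ii), each term has expectation at most $C^{2n}$.
\end{proof}

\section{Hysteresis with a Controlled Drift}

Let $d=1$, $\sigma=1$ and $S=\{1,3\}$. We identify $v\in U$ with its mean $v\in[1,3]$, and take
\begin{equation}\label{example}
b(x,v)=-v,\qquad r(x,v)=(3+v)h(x),\qquad h(x)=\min\{(x-1)^+,1\}.
\end{equation}
This is a Brownian queue with a slow cheap server and a fast expensive one. The drift never
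exceeds $-1$, so the state is positive recurrent under every control. Here $m=4$.

\begin{theorem}\label{halfline}
For the model (\ref{example}), (A3) holds for all $\theta>0$, and
\begin{equation}\label{kink}
\Lambda(s)=\min\{6s-\tfrac92,\ 4s-\tfrac12\},\qquad s\ge1 .
\end{equation}
For $2<\theta<1+\sqrt3$ and every $x\ge0$,
\[
\lim_{\alpha\downarrow0}\alpha\phi_\alpha(\theta,x)
=\bar\beta(\theta)+\frac1\theta\Big(2\theta-4-4\ln\frac\theta2\Big)>\bar\beta(\theta).
\]
\end{theorem}

\begin{proof}
Let $\Lambda_3$ be the quantity (\ref{ergodic}) for the constant control $v\equiv3$. For a
function $p(x)$ set
\[
\mathcal G^v[p]=\tfrac12p'+\tfrac12p^2-vp+s(3+v)h=\mathcal G^3[p]+(3-v)(p-sh).
\]
Suppose $p\ge0$ is bounded and Lipschitz, with $p(0)=0$. It\^o's formula for
$\psi=\exp\int_0^xp$ gives two tests. If $\mathcal G^v[p]\le\lambda$ for one value $v$, that
constant control has growth rate at most $\lambda$. If $\psi$ is bounded and
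$\mathcal G^v[p]\ge\lambda$ for all $v$, then $\Lambda(s)\ge\lambda$.

\emph{Step 1: the ergodic values for $s\ge1$.} For $v\in\{1,3\}$ and $p=v\min(x,1)$,
\[
\mathcal G^v[p]\le\max\{v/2,\ s(3+v)-v^2/2\}=s(3+v)-v^2/2 .
\]
So $\Lambda_3(s)\le6s-\frac92$, and $\Lambda(s)$ is at most the right side of (\ref{kink}). In
particular (A3) holds for all $\theta$. Now let $\lambda$ be less than the right side of
(\ref{kink}). On $x\ge2$ solve
\[
\tfrac12\psi''+\min_v\{-v\psi'+s(3+v)\psi\}=\lambda\psi,\qquad\psi(2)=0,\quad\psi'(2)=1 .
\]
While $\psi>0$, the function $p=\psi'/\psi$ satisfies $p'\le-c(1+p^2)$. So $\psi$ has a next zero
$\bar x$. It\^o's formula up to the exit from $(2,\bar x)$ shows that every control started in
this interval has growth rate at least $\lambda$. With Lemma \ref{horizon}(i), this proves
(\ref{kink}).

\emph{Step 2: $\Lambda(s)=\Lambda_3(s)$ for $s\le1$.} By Jensen's inequality,
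$\Lambda_3(s)\le s\Lambda_3(1)\le3s/2$. Let $0<\lambda<\Lambda_3(s)$ and solve
$\mathcal G^3[p]=\lambda$, $p(0)=0$. The solution is bounded above and is positive on $(0,1]$. If
$p\ge sh$ everywhere, the first test gives $\Lambda_3(s)\le\lambda$, which is false. So there is a
first $x_0>1$ with $p(x_0)=sh(x_0)$. On $[0,x_0]$ we have $\mathcal G^v[p]\ge\lambda$ for all $v$.

We redefine $p$ beyond $x_0$. If $x_0<2$, put $p=sh$ on $[x_0,2]$. There
$\mathcal G^v[p]=\frac s2+\frac12s^2h^2+3sh$ is increasing in $x$. It is at least $\lambda$ at
$x_0$, because the original solution has $p'(x_0)\le s$. Beyond $x_1=\max(x_0,2)$ put
$p=s(1+x_1-x)^+$, so that $\mathcal G^v[p]\ge5s/2>\lambda$. The second test gives
$\Lambda(s)\ge\lambda$.

\emph{Step 3: the upper bound.} Lemma \ref{flat} applies to the constant control $v\equiv3$. By
Steps 1 and 2,
\begin{equation}\label{target}
\limsup_{\alpha\downarrow0}\alpha\ln u_\alpha(\theta,x)\le
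\int_0^1\Lambda(s)\,\frac{ds}s+\int_1^\theta\Big(6s-\frac92\Big)\frac{ds}s .
\end{equation}

\emph{Step 4: the lower bound.} The function $k(s)=\frac13\ln(s^2(3-s)/2)$ vanishes at $1$, is
positive on $(1,1+\sqrt3)$, and satisfies $sk'(s)=(2-s)/(3-s)$. For
$t\le t_*:=\alpha^{-1}\ln\theta$ and $y=x-2\ge0$ put
\[
\kappa(t)=1+\frac{k(\theta_t)}\alpha,\qquad
\psi(t,x)=y\exp\Big(3y-\frac{y^2}{2\kappa(t)}\Big).
\]
Write $s=\theta_t$ and $z=y/\kappa$. Then $p=\psi_x/\psi=3-z+1/y$, and direct computation gives
\[
\frac{\psi_t}\psi+\mathcal G^3[p]=6s-\frac92-\frac3{2\kappa}+\frac{z^2}{2(3-s)} .
\]
Moreover $(3-v)(p-s)\ge-2(z-(3-s))^+\ge-z^2/(2(3-s))$. Hence, for all $v$,
\[
\psi_t/\psi+\mathcal G^v[p]\ge6\theta_t-\tfrac92-\tfrac3{2\kappa(t)} .
\]
The event $\{3\le X_1\le4\}$ has probability bounded below, uniformly over controls. On this
event apply It\^o's formula from time $1$ until $t_*$ or the hitting time of $2$, where $\psi$
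vanishes. Since $\kappa(t_*)=1$, the function $\psi(t_*,\cdot)$ is bounded independently of
$\alpha$. Thus, for every control,
\[
E^v_x\big[e^{\int_0^{t_*}\theta_tr}\big]\ge
c\exp\int_0^{t_*}\Big(6\theta_t-\frac92-\frac3{2\kappa(t)}\Big)dt .
\]
By dominated convergence, $\alpha\int_0^{t_*}dt/\kappa(t)\to0$. The period after $t_*$
contributes a factor of at least $\inf_zu_\alpha(1,z)$, to which (\ref{lower}) applies. So
$\alpha\ln u_\alpha(\theta,x)$ converges to the right side of (\ref{target}). By (\ref{kink}),
this equals $\theta\bar\beta(\theta)+\int_2^\theta(2s-4)\,ds/s$.
\end{proof}

\begin{remark}\rm
In \cite{GSP} the eigenvalue of the ergodic HJB equation is obtained from weak limits of
$g_\alpha=\alpha\phi_\alpha+\alpha\theta\,\partial_\theta\phi_\alpha
=\alpha\,\partial_\theta\ln u_\alpha$, formed with a truncated cost. For the untruncated cost
(\ref{example}) we have $0\le g_\alpha\le6$. So $g_\alpha(\cdot,x)$ converges weak$^*$ on
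$(2,1+\sqrt3)$ to $6-9/(2\theta)$, whereas $\beta(\theta)=4-1/(2\theta)$. Without the truncation,
the method returns the wrong value. Multiplying $r$ by $3$ moves this interval into the range
$\theta<1$ used in \cite{GSP}.
\end{remark}

\section{Hysteresis with Oblique Reflection}

In this section there is no control and $b$ is constant. We call $b$ \emph{stable} if
$R^{-1}b<0$, which is the condition for positive recurrence \cite{HW}. The reflection is
\emph{conormal} if
\begin{equation}\label{conormal}
R=a\,({\rm diag}\,a)^{-1}.
\end{equation}
For $a=I$ this means normal reflection. As $a$ is symmetric and $R$ has unit diagonal,
(\ref{conormal}) holds if and only if $a(R^\top)^{-1}$ is diagonal.

Until Theorem \ref{main} we suppose that (\ref{conormal}) fails, and we take $\theta=1$. Write
$x'=(x_1,\dots,x_{d-1})$, and let $R'$ be the corresponding block of $R$. It satisfies (A2).
After relabelling the coordinates, a positive multiple $w$ of $(R^\top)^{-1}e_d$ satisfies
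\[
w\ge0,\quad w_d>0,\quad w\cdot Re_j=0\ \ (j<d),\quad w\cdot aw=1,\quad\zeta:=(aw)'\ne0 .
\]
Then $B=w\cdot\sigma W$ is a standard Brownian motion. For $\mu\in\mathbb R^{d-1}$ with
$R'^{-1}\mu<0$, let $Y$ be the reflected Brownian motion in $[0,\infty)^{d-1}$ with drift $\mu$,
noise $(\sigma W)'$ and reflection matrix $R'$.

Our excursions will run along the $d$-th axis, with $B$ measuring the progress and $Y$ the
transversal position. Because $\zeta\ne0$, these two are correlated. A cost depending on $Y$
therefore favours one direction along the axis, to a degree that depends on the risk parameter.
To make this precise, for Lipschitz $f:[0,\infty)^{d-1}\to[0,1]$ and $T>0$ define
\[
\mathcal K_{\eta,p}\,g(y)=E_y\Big[e^{\eta\int_0^Tf(Y_t)\,dt+pB_T}g(Y_T)\Big].
\]
Let $\mathcal B_V$ be the space of Borel functions with finite norm $\sup|g|/V$. Put
\[
\ell(y)=\max_i\frac{(R'^{-1}y)_i}{(R'^{-1}\mathbf 1)_i}.
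\]
This function is Lipschitz and is comparable to $|y|$ on the orthant.

\begin{lemma}\label{spectral}
One can choose $\mu$, $f$, $T$, a function $V=e^{\kappa\ell}$ with $\kappa>0$, and an open
rectangle $O\ni(0,0)$ with the following properties.

{\rm(i)} There is $\rho<1$ such that $E_xV(X'_T)\le\rho V(x')+C$ whenever $b'$ is close enough
to $\mu$.

{\rm(ii)} On both $\mathcal B_V$ and $\mathcal B_{\sqrt V}$, the operators
$e^{-nTH(\eta,p)}\mathcal K_{\eta,p}^n$ converge in norm, uniformly on $O$, to uniformly bounded
projections $\Pi_{\eta,p}$. The function $H$ is real analytic. Any finite product of these
projections maps $1$ to a function which is positive at $0$.

{\rm(iii)} $H(0,p)=p^2/2$, and $H_{pp}>0$ and $H_{\eta p}>0$ on $O$.
\end{lemma}

\begin{proof}
Parts (i) and (ii) follow familiar lines \cite{BL,KM}, and hold for any $\mu$ and $f$ as above.
If $y\ne0$ and the index $i$ attains the maximum in $\ell(y)$, then $y_i\ge\ell(y)>0$, because
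$Q\ge0$. So this coordinate is not being pushed. Along a path without noise, $\ell$ therefore
decreases at a rate at least $c_0>0$ until it vanishes, uniformly for drifts near $\mu$. By the
Lipschitz property of the Skorokhod map,
\begin{equation}\label{fluid}
\ell(Y_t)\le(\ell(y)-c_0t)^++CW_t^* .
\end{equation}
The same bound holds for $X'$, since $\xi^d$ can only decrease $R'^{-1}X'$. Choose $T$ with
$CEW_T^*<c_0T$, and then $\kappa$ with $\rho:=Ee^{\kappa(CW_T^*-c_0T)}<1$. This gives (i) and the
same inequality for $Y$. By Jensen's inequality, $\sqrt V$ satisfies an inequality of the same
form.

By Lemma \ref{harnack}(ii), $Y_{T/2}$ lies in a fixed interior ball with probability bounded
below, uniformly over compact sets of starting points. From there the transition density of the
process killed at the boundary gives a minorization. So the chain $(Y_{nT})$ is irreducible and
aperiodic, and compact sets are small. For such a chain the drift inequality implies that
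$\mathcal K_{0,0}^n$ converges geometrically, in the operator norms of both spaces, to the
expectation under the unique stationary law $\pi_\mu$; see \cite[Theorem 16.0.1]{MT}.

By (\ref{fluid}), $\mathcal K_{\eta,p}$ is an entire operator-valued function. An isolated simple
eigenvalue and its projection depend analytically on such a family, and the rest of the spectrum
stays separated from it \cite[Chapter VII, \S1]{Kato}. This gives the convergence in (ii), with
the same $H$ in both spaces because $\mathcal B_{\sqrt V}\subset\mathcal B_V$. The projections
have the form $\Pi g=\nu(g)\varphi$, where $\varphi=\Pi1$ is close to $1$ and $\nu$ is close to
$\pi_\mu$. If $O$ is small, all the numbers $\varphi_{\eta,p}(0)$ and
$\nu_{\eta,p}(\varphi_{\eta',p'})$ are positive. This proves (ii).

By Girsanov's theorem, $e^{-Tp^2/2}\mathcal K_{0,p}$ is the transition operator of $Y$ with drift
$\mu+p\zeta$. Hence $H(0,p)=p^2/2$, and the law $\pi_{\mu+p\zeta}$ is analytic in $p$ near $0$.
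First order perturbation of the eigenvalue gives
\begin{equation}\label{mixed}
H_\eta(0,p)=\pi_{\mu+p\zeta}(f).
\end{equation}

We claim that $\pi_\mu$ determines $\mu$. In the stationary regime the pushing process $\xi$ of
$Y$ satisfies $E\xi_1=-R'^{-1}\mu$. It\^o's formula for $\delta e^{-Y^i/\delta}$ gives
\[
\Big(\frac{a_{ii}}{2\delta}-\mu_i\Big)\pi_\mu(e^{-y_i/\delta})
=E\xi^i_1-\sum_{j\ne i}Q_{ij}\,E\int_0^1e^{-Y^i_t/\delta}\,d\xi^j_t .
\]
The pushing processes do not charge the times at which two coordinates vanish \cite{RW}, so the
sum tends to $0$ with $\delta$. Thus
$E\xi_1^i=\lim_{\delta\downarrow0}\frac{a_{ii}}{2\delta}\pi_\mu(e^{-y_i/\delta})$, which proves
the claim.

Start with $\mu=-R'\mathbf 1$ and take a small $p_1>0$. Since $\zeta\ne0$, the claim provides an
$f$ with $\pi_{\mu+p_1\zeta}(f)>\pi_\mu(f)$. Then $p\mapsto\pi_{\mu+p\zeta}(f)$ has positive
derivative at some $p_0\in(0,p_1)$. Replace $\mu$ by $\mu+p_0\zeta$ and repeat the construction
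of $T,V,O$. By (\ref{mixed}) we now have $H_{\eta p}(0,0)>0$. Shrinking $O$ gives (iii).
\end{proof}

Put $b^0=R(R'^{-1}\mu,0)$, so that $(b^0)'=\mu$ and $w\cdot b^0=0$. Our drift is
\[
b=b^0-\epsilon aw .
\]
Since $w\cdot b=-\epsilon$, it is stable for small $\epsilon>0$. We fix $\epsilon$ so small that,
in addition, Lemma \ref{spectral}(i) applies, $\rho e^{\epsilon^2T}<1$, and
$e^{\epsilon w'\cdot y}\le V(y)^{1/4}$ for all $y\ge0$.

Let $P^0$ be the law for the drift $b^0$, with $B$ and $Y$ formed from its driving Brownian
motion. Let $\tau$ be the hitting time of $\{x_d=0\}$. Then
\begin{equation}\label{tube}
\frac{dP_x}{dP^0_x}\Big|_{\mathcal F_t}=e^{-\epsilon B_t-\epsilon^2t/2};\qquad
X'_t=Y_t,\quad w\cdot X_t=w\cdot x+B_t\quad\text{for }t\le\tau .
\end{equation}

By Lemma \ref{spectral}(iii), for small $\eta\ge0$ the function $H(\eta,\cdot)$ has an interior
minimizer $p_*(\eta)$. It is strictly decreasing in $\eta$, and $p_*(0)=0$. The minimum value
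$H_*(\eta)$ lies in $[0,\eta]$, because $p^2/2\le H(\eta,p)\le p^2/2+\eta$. Fix any small
$\eta\in(0,\epsilon^2/8]$ with $p_*(\eta)\ge-\epsilon/2$, and set
\begin{equation}\label{gain}
G=\min_p\int_{1/2}^1\big[H(\eta s,p)-H_*(\eta s)\big]\frac{ds}s .
\end{equation}
The minimum is attained at some $\bar p\in(p_*(\eta),p_*(\eta/2))$. Taking $p=0$ shows that
$G\le\eta$. Since $p_*$ is not constant, $G>0$.

\begin{lemma}\label{frozen}
There are $L,m_0>0$ such that the cost
\[
r_+(x)=\chi(x)\big(m_0+\eta f(x')\big),\qquad\chi(x)=\min\{(|x|-L)^+,1\},
\]
satisfies, for $1/2\le s\le1$,
\[
\Lambda(s)\le sm_0-\epsilon^2/2+H_*(\eta s)+G/2 .
\]
In particular, $\beta(1)\le m_0-\epsilon^2/4$ for every cost $r\le r_+$.
\end{lemma}

\begin{proof}
All estimates below are uniform in $s\in[1/2,1]$. Put
\[
q=\epsilon+p_*(\eta s)\in[\epsilon/2,\epsilon],\qquad
\lambda=H_*(\eta s)-\epsilon^2/2+G/2\ge-\epsilon^2/2,
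\]
\[
\Psi_1(x)=e^{qw\cdot x}\sqrt{V(x')},\qquad\Psi(x)=\Psi_1(x)+V(x')\ge1 .
\]
Let $t=nT$ and $J=\exp(s\eta\int_0^tf(X'_u)\,du)$. By (\ref{tube}) and Lemma \ref{spectral},
\begin{align*}
E_x[J\Psi_1(X_t);\tau>t]&\le e^{qw\cdot x-\epsilon^2t/2}\,
\mathcal K^n_{\eta s,p_*(\eta s)}\sqrt V(x')\le Ce^{(\lambda-G/2)t}\Psi_1(x),\\
E_x[JV(X'_t)]&\le e^{\eta t}\big(\rho^nV(x')+C\big)
\le e^{\lambda t}(\rho e^{\epsilon^2T})^nV(x')+Ce^{\eta t}.
\end{align*}
Fix $n$ so large that the coefficients of $\Psi_1(x)$ and $V(x')$ are at most
$\frac12e^{\lambda t}$. On $\{\tau\le t\}$, Lemma \ref{harnack}(i) gives
$X_t^d+|X'_t-x'|\le C(t+W^*_t)$. By the choice of $\epsilon$, it follows that
$E_x[J\Psi_1(X_t);\tau\le t]\le C_tV(x')^{3/4}$. Altogether
\[
E_x[J\Psi(X_t)]\le\tfrac12e^{\lambda t}\Psi(x)+C_tV(x')^{3/4}.
\]
As $w_d>0$, the ratio $V(x')^{3/4}/\Psi(x)$ tends to $0$ when $|x|\to\infty$. Choose $L$ so that
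the right side is at most $e^{\lambda t}\Psi(x)$ for $|x|\ge L-1$. For these $x$ and any $m_0>0$,
\begin{equation}\label{super}
E_x\big[e^{s\int_0^t(r_+-m_0)}\Psi(X_t)\big]\le e^{\lambda t}\Psi(x).
\end{equation}
For $|x|<L-1$ the left side is at most $E_x[Je^{-m_0(t\wedge\tau_L)/2}\Psi(X_t)]$, where $\tau_L$
is the exit time from the ball of radius $L$. By Lemma \ref{harnack}(i) and dominated
convergence, this tends to $0$ as $m_0\to\infty$, uniformly in such $x$. So (\ref{super}) holds
for all $x$ if $m_0$ is large. Iterating it gives $\Lambda(s)\le sm_0+\lambda$. The last
assertion follows from $H_*(\eta)+G/2\le2\eta\le\epsilon^2/4$.
\end{proof}

By this lemma, every cost $r\le r_+$ which is at least $m_0$ outside a compact set satisfies
(A3).

\begin{lemma}\label{moving}
Let $r$ be Lipschitz, with $0\le r\le r_+$ and $r=r_+$ outside a compact set. Then, for this
cost,
\[
\liminf_{\alpha\downarrow0}\alpha\ln u_\alpha(1,0)\ge\bar\beta(1)+G/2 .
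\]
\end{lemma}

\begin{proof}
Let $n=\lfloor\ln2/(\alpha T)\rfloor$. For $0\le k\le l\le n$ define
\[
\mathcal K_p^{k,l}g(y)=E^0\Big[e^{\int_{kT}^{lT}\eta e^{-\alpha t}f(Y_t)\,dt
+p(B_{lT}-B_{kT})}g(Y_{lT})\,\Big|\,Y_{kT}=y\Big].
\]
Bound $\eta e^{-\alpha t}$ above and below by step functions with a fixed number of steps, whose
jumps are at multiples of $T$. Apply Lemma \ref{spectral}(ii) on each step, and then refine the
steps. For fixed $p$ near $\bar p$ this gives
\begin{align}
\alpha\ln\|\mathcal K_p^{k,l}\|&\le\int_{\alpha kT}^{\alpha lT}H(\eta e^{-u},p)\,du+o(1),
\label{norm}\\
\alpha\ln\mathcal K_{\bar p}^{0,n}1(0)&=\int_0^{\ln2}H(\eta e^{-u},\bar p)\,du+o(1).
\label{total}
\end{align}
The first estimate holds in both spaces, uniformly in $k$ and $l$. The lower bound in the second
uses the positivity of the products of projections.

Let $Y_0=0$, and let $\tilde P$ be the probability whose density with respect to $P^0$ is
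proportional to
\[
\Xi=\exp\Big(\int_0^{nT}\eta e^{-\alpha t}f(Y_t)\,dt+\bar pB_{nT}\Big).
\]
Put $z(u)=\int_0^uH_p(\eta e^{-u'},\bar p)\,du'$. This function is concave because $H_{\eta p}>0$,
and $z(0)=z(\ln2)=0$ by the choice of $\bar p$. Hence $z\ge0$ on $[0,\ln2]$. We claim that for
every $\delta>0$ the event
\[
\mathcal E=\Big\{|Y_t|+\big|B_t-z(\alpha t)/\alpha\big|\le\delta/\alpha
\ \text{ for all }t\le nT\Big\}
\]
has $\tilde P(\mathcal E)\to1$.

By (\ref{norm}) and (\ref{total}), uniformly in $k\le n$ and for fixed small $|h|$,
\begin{align*}
\tilde E\sqrt{V(Y_{kT})}&=\frac{\mathcal K^{0,k}_{\bar p}
\big(\sqrt V\,\mathcal K_{\bar p}^{k,n}1\big)(0)}{\mathcal K_{\bar p}^{0,n}1(0)}
\le e^{o(1/\alpha)},\\
\tilde Ee^{hB_{kT}}&=\frac{\mathcal K^{0,k}_{\bar p+h}\mathcal K_{\bar p}^{k,n}1(0)}
{\mathcal K_{\bar p}^{0,n}1(0)}\le e^{(hz(\alpha kT)+Ch^2+o(1))/\alpha}.
\end{align*}
In the first line we used $\mathcal B_{\sqrt V}$ for the inner operator and $\mathcal B_V$ for
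the outer one. By Markov's inequality, a deviation exceeding $\delta/(2\alpha)$ at one of the
$O(1/\alpha)$ times $kT$ has $\tilde P$-probability at most $e^{-c/\alpha}$ for small $\alpha$. By
Lemma \ref{harnack}(i), a further deviation of this size within one of the intervals
$[kT,(k+1)T]$ has $P^0$-probability at most $e^{-c/\alpha^2}$. The density of $\tilde P$ has $L^2$
norm at most $e^{C/\alpha}$, so this event is negligible under $\tilde P$ too. This proves the
claim.

Start $X$ from $x_\alpha=(2+|w|)\delta(\alpha w_d)^{-1}e_d$. On $\mathcal E$, by (\ref{tube}) and
$z\ge0$, we have $w_dX^d_t\ge\delta/\alpha$ for $t\le\tau\wedge nT$. So $\tau>nT$, and for small
$\alpha$ we have $r(X_t)=m_0+\eta f(Y_t)$ on $[0,nT]$. Also $B_{nT}\le\delta/\alpha+C$ on
$\mathcal E$. Since $e^{-\alpha nT}\ge1/2$,
\[
u_\alpha(1,x_\alpha)\ge c\,\exp\Big(\frac{m_0}{2\alpha}-\frac{\epsilon^2\ln2}{2\alpha}
-\frac{\epsilon\delta}\alpha\Big)\,E^0[\Xi;\mathcal E]\,\inf_yu_\alpha(\tfrac12,y).
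\]
By (\ref{total}) and (\ref{lower}), the lower limit of $\alpha\ln u_\alpha(1,x_\alpha)$ is at
least
\[
\int_{1/2}^1\Big(sm_0-\frac{\epsilon^2}2+H(\eta s,\bar p)\Big)\frac{ds}s
+\int_0^{1/2}\Lambda(s)\frac{ds}s-\epsilon\delta .
\]
By (\ref{gain}), Lemma \ref{frozen} and $r\le r_+$, this is at least
$\bar\beta(1)+G/2-\epsilon\delta$. Now apply Lemma \ref{harnack}(iii) to the points $x_\alpha$ and
$0$, with $t=\delta/\alpha$. Letting $\delta\downarrow0$ and then $\gamma\downarrow1$ completes the
proof.
\end{proof}

\begin{theorem}\label{main}
Let $\sigma$ and $R$ be as in (A1) and (A2), and let $\theta>0$. Consider all pairs $(b,r)$ in
which $b$ is a stable constant drift and $r=r(x)\ge0$ is a bounded Lipschitz cost satisfying
(A3). The following are equivalent.

{\rm(i)} The reflection is conormal.

{\rm(ii)} Formula (\ref{mean}) holds for every such pair and every $x$.

{\rm(iii)} The limit of $\alpha\phi_\alpha(\theta,0)$ as $\alpha\downarrow0$ exists for every such
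pair.

\noindent If {\rm(i)} fails, then for each $\delta>0$ there is such a pair with
\begin{equation}\label{sharp}
\sup r\le m+\delta\,(m-\beta(\theta))
\end{equation}
for which $\alpha\phi_\alpha(\theta,x)$ converges at no point $x$.
\end{theorem}

\begin{proof}
Assume (i). Then $\sigma^{-1}X$ is a normally reflected Brownian motion with constant drift in a
convex cone. So $X$ is reversible with respect to $\pi(dx)=e^{2a^{-1}b\cdot x}dx$; see
\cite{Williams}. This measure is finite, since $a^{-1}b=({\rm diag}\,a)^{-1}R^{-1}b<0$. The
operators $\mathcal T^s_tg(x)=E_x[e^{s\int_0^tr}g(X_t)]$ form a self-adjoint semigroup on
$L^2(\pi)$.

Let $s\le\theta$, and let $g$ be bounded with compact support. By Lemma \ref{horizon}(ii),
$\langle g,\mathcal T^s_tg\rangle=O(e^{\lambda t})$ for every $\lambda>\Lambda(s)$. Such functions
are dense, so the spectral theorem gives $\|\mathcal T_t^s\|\le e^{t\Lambda(s)}$. Hence, for any
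partition,
\[
\int u_\alpha(\theta,y)\,\pi(dy)\le
C\exp\Big(\sum_{j<n}\Lambda(s_j)(t_{j+1}-t_j)+\frac{s_n\|r\|_\infty}\alpha\Big).
\]
By Lemma \ref{harnack}(iii), with $t=1$ and $y$ in the unit ball, $u_\alpha(\theta,x)$ is at most
$e^{o(1/\alpha)}$ times the left side. Refining the partition, letting $s_n\downarrow0$ and using
(\ref{lower}), we obtain (ii). Clearly (ii) implies (iii).

Now suppose that (i) fails. After rescaling the cost we may take $\theta=1$. Use the construction
above, with $\eta\le\delta\epsilon^2/4$. For a $1$-Lipschitz function
$\psi:[0,\infty)\to[0,1]$, consider the cost
\[
r^\psi(x)=\chi(x)\big(m_0+\eta\,\psi(|x|)f(x')\big).
\]
It satisfies (A3). Write $\Phi_\alpha[\psi]$ and $\bar\beta[\psi]$ for the corresponding values of
$\alpha\ln u_\alpha(1,0)$ and $\bar\beta(1)$.

Starting from $\psi_1\equiv1$ and $L_0=0$, we define functions $\psi_j$ which are eventually $1$
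for odd $j$ and eventually $0$ for even $j$. Given $\psi_j$, Lemmas \ref{moving} and \ref{flat}
provide $\alpha_j<1/j$ with
\begin{align*}
\Phi_{\alpha_j}[\psi_j]&\ge\bar\beta[\psi_j]+G/2-1/j&&\text{if $j$ is odd},\\
\Phi_{\alpha_j}[\psi_j]&\le\bar\beta[\psi_j]+1/j&&\text{if $j$ is even}.
\end{align*}
Choose $L_j>L_{j-1}+1$ so large that any change of $\psi_j$ beyond $L_j$ changes
$\Phi_{\alpha_j}$ by at most $1/j$. This is possible by dominated convergence. Let $\psi_{j+1}$
agree with $\psi_j$ up to $L_j$, pass linearly to the other one of the values $0,1$ on
$[L_j,L_j+1]$, and stay constant afterwards.

Let $\psi=\lim\psi_j$. For odd $j$ we have $\psi_{j+1}\le\psi_j$, and so
$\bar\beta[\psi_{j+1}]\le\bar\beta[\psi_j]$. Therefore
\[
\Phi_{\alpha_j}[\psi]-\Phi_{\alpha_{j+1}}[\psi]\ge G/2-4/j\qquad\text{for all odd }j .
\]
Thus $\alpha\phi_\alpha(1,0)$ has no limit for the cost $r^\psi$. By Lemma \ref{harnack}(iii), the
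same is true at every $x$. For this cost $m=m_0$, $\sup r\le m+\eta$ and
$m-\beta(1)\ge\epsilon^2/4$. This gives (\ref{sharp}).
\end{proof}

\begin{remark}\rm
Since $\Lambda'\le\sup r$, the last assertion shows that the level $m$ in (\ref{slope}) cannot be
raised to $m+\delta(m-\beta(\theta))$ for any $\delta>0$. Note also that Theorem \ref{main}
classifies the pairs $(a,R)$. The drift in the counterexample is chosen near the boundary of the
stability region, and we have not decided whether hysteresis occurs for every stable drift when
the reflection is not conormal.
\end{remark}

\end{document}
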